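# The Critical Rank of an Irreversible Proxy: Thresholds for Generic Identification of Causal Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

A proxy $W$ of a latent confounder $U$ is usually required to have an invertible transition matrix $P(W\mid U)$. When it does not, one settles for bounds. We determine how much rank is needed. The setting is any discrete causal DAG in which $U$ is a source with $d$ levels and the only latent variable, and $W$ has $m$ levels and is adjacent only to $U$.

To each effect $f(y\mid do(x))$ we attach a rational number $\rho\in[0,1]$ that does not depend on $m$ or $d$. For a known transition matrix, large $d$ and almost all parameters, the identified set contains an interval if $m<\rho d$ and is finite if $m\ge\rho d$. For every $d$, the same holds outside a window of bounded width.

Suppose that $U$ confounds all observed variables and that $X$ is an ancestor of $Y$. Then $\rho<1$ exactly when $Y$ or one of its descendants is an endpoint of a missing edge. For decomposable graphs, $\rho$ is the ratio of parameters to cells, and one more proxy level gives point identification. A binary negative control exposure with a binary outcome has $\rho=3/4$. In this fully confounded setting, if $\rho<1$, two extra proxy levels and a covariate with at least $dm$ levels generically remove the need to know $P(W\mid U)$.

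**Keywords:** Causality; Proxy variables; Partial identification; Generic identifiability; Matroid partition

## 1 Introduction

Unmeasured confounding is the main obstacle to causal conclusions from observational data, and a noisy measurement $W$ is often the only evidence about the confounder $U$. The classical discrete theory has two branches. In the single-proxy scenario, the effect is recovered by inverting a known matrix $P=P(W\mid U)$ [2]. In the double-proxy scenario, a negative control exposure $Z$ replaces knowledge of $P$, under rank conditions on both proxies [2, 3]. Both branches ask that $W$ have at least as many levels as $U$. This is restrictive, since a confounder is typically richer than its measurement.

Zhang [1] dropped this requirement. There, $P$ may be irreversible and known only up to entrywise intervals, and the effect is bounded by a sum-of-ratios program called PI-SFP. That work leaves open how the tight bound depends on the information about $P$, and what it becomes in other graphs.

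We study the question behind both: when does the tight bound collapse? In the single-proxy graph, an irreversible $P$ almost never suffices. We show that this is the extreme case of a general threshold law. Every effect has a critical ratio $\rho$, and a generic proxy needs rank $\rho d$ to reduce the identified set to finitely many values. The value $\rho=0$ means that no proxy is needed, and $\rho=1$ means that reversibility is indispensable. A single conditional independence can put $\rho$ strictly in between.

Section 2 reviews earlier work. Section 3 defines $\rho$, and Section 4 gives two algorithms. Section 5 states the main theorems, and Section 6 works through examples. Section 7 discusses their scope. All proofs are in the appendices.

## 2 Preliminaries

Let $V$ be the observed variables other than $W$, and let $p_u\in\mathbb R^m$ be the $u$-th column of $P$. The data and the target are

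$$f(W,V)=\sum_{u=1}^d p_u\otimes f(V,u),\qquad f(y\mid do(x))=\sum_{u=1}^d f(u)\,f(y\mid do(x),u).\tag{1}$$

If $P\gamma=0$, then adding $\gamma_u e$ to each $f(V,u)$ leaves the data unchanged, for any table $e$. In the single-proxy graph, only nonnegativity limits this perturbation, which is why [1] obtains an interval.

If the graph on $V$ has a missing edge, each $f(V,u)$ must also stay on a curved set. Say this set has dimension $n$ in a space of dimension $N$. Counting parameters suggests the threshold $m/d=n/N$, but this can be wrong in either direction (Section 6). Some parts of a model are less constrained than others, and an effect need not depend on all of them.

Table 1 lists the closest results. Recent single-proxy identification still uses completeness [4], and the completeness-free bounds of [5] use bridge functions. Kruskal's theorem permits an irreversible $P$ [6, 7], but with binary $Z$ and $Y$ it only reaches $d=2$. Mixture methods treat sparse graphs with many observed variables [8]. Sufficient conditions for unique tensor decomposition with a known or shared factor appear in [9]. To our knowledge, no earlier work gives a rank threshold for a causal effect in a general graph.

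| Work | Knowledge of $P$ | Main requirement | Conclusion |
|---|---|---|---|
| Single proxy [2, 4] | exact | $\operatorname{rank}P=d$ | point |
| Double proxy [2, 3] | none | $m,k\ge d$ | point |
| Kruskal [6, 7] | none | $\min(m,d)+k+l\ge2d+2$ | point |
| PI-SFP [1] | intervals | no rank condition | valid bounds |
| Theorem 1 | exact | $m\ge\rho d$, large $d$, generic | finite set; threshold is sharp |
| Theorem 4 | none | $m\ge\rho d+2$, $\rho<1$, large $d$, generic, fully confounded, rich covariate | finite set; point if decomposable |

*Table 1. Here $k$ and $l$ are the numbers of levels of $Z$ and $Y$.*

Our contributions are the following.

- We prove the threshold law for every graph of the stated form (Theorem 1).
- In fully confounded models, we characterize when $\rho<1$, and we compute $\rho$ for decomposable graphs (Theorem 2).
- We give checkable conditions on an individual matrix $P$. In the double-proxy graph with binary $Z$ or $Y$, our condition is necessary and sufficient for generic finiteness, for every $d$ (Theorem 3).
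- We show that a rich covariate can replace all prior knowledge of $P$ (Theorem 4).

## 3 A threshold framework for irreversible proxies

### 3.1 Definitions and assumptions

Let $G$ be a DAG on $V$, with $X,Y\in V$. Each $v\in V$ takes $k_v\ge2$ values, and $N=\prod_v k_v$ is the number of cells. Parents $\mathrm{pa}(v)$ are taken in $G$.

**Assumption 1 (proxy structure).** The confounder $U$ has $d$ levels and no parents. Its children are $W$ and a specified subset of $V$. The proxy $W$ has $m$ levels, no other parent and no children. The law $f(V,U)$ is positive.

The model is *fully confounded* if every variable in $V$ is a child of $U$.

If $v$ is not a child of $U$, its mechanism equals the observed $f(v\mid \mathrm{pa}(v))$, and we hold it fixed. The unknowns at level $u$ are the mass $s=f(u)$ and the mechanisms of the children of $U$ in $V$. They form a vector $\xi_u\in\mathbb R^n$, where

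$$n=1+\sum_{v\in V\text{ a child of }U}(k_v-1)\prod_{w\in \mathrm{pa}(v)}k_w .$$

Let $\Theta\subset\mathbb R^n$ be the open set on which the mass and all these probabilities are positive. Define

$$M(\xi_u)=f(V,u)\in E:=\mathbb R^N,\qquad \varphi(\xi_u)=f(u)f(y\mid do(x),u).$$

Both maps are polynomial, and both are linear in $s$. On $\Theta$, the map $M$ has a rational inverse. With $\boldsymbol\xi=(\xi_1,\dots,\xi_d)$, the two sums in (1) become

$$\Phi_P(\boldsymbol\xi)=\sum_u p_u\otimes M(\xi_u),\qquad \tau(\boldsymbol\xi)=\sum_u\varphi(\xi_u).$$

**Definition 1.** For a set $\mathscr P\ni P$ of stochastic matrices, the identified set is

$$\mathcal I(\mathscr P)=\{\tau(\boldsymbol\xi'):\ \boldsymbol\xi'\in\Theta^d,\ P'\in\mathscr P,\ \Phi_{P'}(\boldsymbol\xi')=\Phi_P(\boldsymbol\xi)\}.$$

Its infimum and supremum are the tight bounds. We write $\mathcal I$ for $\mathcal I(\{P\})$.

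"Almost every" (a.e.) refers to Lebesgue measure. Scaling all masses by one factor scales $\Phi_P$, $\tau$ and $\mathcal I$ by that factor, so we may ignore the normalization $\sum_u f(u)=1$.

### 3.2 The critical ratio

Let $F\subseteq E^*$ be a linear space of functions of $V$. Write $M_F(\xi)$ for the corresponding moments of $M(\xi)$, and $r(F)$ for the generic rank of the Jacobian $dM_F$. The *density* of $F$ is

$$\operatorname{dens}(F)=\max_{F'\subsetneq F}\frac{r(F)-r(F')}{\dim F-\dim F'},\qquad \operatorname{dens}(0)=0 .$$

This is the worst ratio of unknowns to equations that remains once some of the moments are given.

**Definition 2.** The space $F$ *controls* $\varphi$ if, for some $\lambda\in E^*$, the differential of $\varphi-\lambda M$ vanishes on $\ker dM_F$ a.e. It *determines* $\varphi$ if, for some $\lambda$, the difference $\varphi-\lambda M$ is a function of $M_F$ on $\Theta$. Set

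$$\rho=\min\{\operatorname{dens}(F):F\text{ controls }\varphi\},\qquad \rho^*=\min\{\operatorname{dens}(F):F\text{ determines }\varphi\}.$$

The linear term is allowed because $\sum_u\lambda M(\xi_u)$ is observed. Determining implies controlling, and $E^*$ determines $\varphi$. Hence $0\le\rho\le\rho^*\le1$, and both numbers are fractions with denominator at most $N$.

## 4 Algorithms

### 4.1 Computing the critical ratio

For $I\subseteq V$, let $\mathcal H_I$ be the interaction space of $I$. It consists of the functions that depend only on the variables in $I$ and sum to zero over each of them.

**Proposition 1.** For $\alpha\in[0,1]$, the function $r(F)-\alpha\dim F$ has a largest minimizer $F_\alpha$, and $\rho$ is the least $\alpha$ for which $F_\alpha$ controls $\varphi$. In a fully confounded model, $F_\alpha$ is a sum of interaction spaces.

**Algorithm 1 (fully confounded models).**

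1. Compute $r(F)$ for each sum $F$ of interaction spaces.
2. Go through the fractions $\alpha\in[0,1]$ with denominator at most $N$ in increasing order, and find $F_\alpha$.
3. Return the first $\alpha$ for which $F_\alpha$ controls $\varphi$. This test is a linear system in $\lambda$.

### 4.2 Recovering the effect from a rich outcome

The *double-proxy graph* is the fully confounded graph $Z\to X\to Y$. We write $k=k_Z$ and $l=k_Y$, and $P_I$ for the submatrix of $P$ with columns in $I$. In this subsection only, $Y$ may be continuous.

**Algorithm 2.** For each value $x'$ of $X$:

1. Form the span $L$ of the tables $f(W,Z,x',Y\in\mathsf B)$ over all events $\mathsf B$.
2. For each $u$, find the probability vector $\mathbf a_u$ with $p_u\otimes\mathbf a_u\in L$.
3. Solve $f(W,Z,x',Y\in\mathsf B)=\sum_u f(u,x',Y\in\mathsf B)\,p_u\otimes\mathbf a_u$.

Then apply the back-door formula.

**Proposition 2.** Suppose that $P$ is known and that, for each $x'$, the $d$ laws $f(Y\mid x',u)$ are linearly independent. Suppose also that $\operatorname{rank}P_I-1\ge(|I|-1)/k$ for all nonempty $I$. Then, for a.e. $f(Z\mid X,U)$, the latent law is identified and Algorithm 2 returns it.

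For columns in general linear position, the rank condition reads $d\le k(m-1)+1$. Completeness would require $d\le\min(k,m)$.

## 5 Theoretical analysis

Put $\Delta=0$ if $d\ge N^4$, and $\Delta=n$ otherwise.

**Theorem 1 (threshold law).** Under Assumption 1, the following hold for a.e. $(P,\boldsymbol\xi)$.

1. If $m<\rho(d-\Delta)$, then $\mathcal I$ contains an open interval around $\tau$.
2. If $m\ge\rho(d+\Delta)$, then $\mathcal I$ is finite.
3. If $m\ge\rho^*(d+\Delta)+1$, then $\mathcal I=\{\tau\}$.

The proof is in Appendix A.1. It cuts $E$ into pieces of nonincreasing density, in the manner of Harder and Narasimhan [11]. The main step shows that, for large $d$, the linearized problem has maximal rank on every piece. The first piece on which $\varphi$ is nonlinear then sets the threshold.

For large $d$, we count dimensions stratum by stratum, as is done for general quiver representations [12]. For small $d$, we adapt the stationarity lemma of Blomenhofer and Casarotti [10], who build on work of Ådlandsvik and of Nenashev.

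Let $A$ consist of the endpoints of the missing edges of $G$ and all their ancestors. Call $G$ *decomposable* if the parents of each vertex are pairwise adjacent.

**Theorem 2 (graphical criterion).** Let the model be fully confounded, and let $X$ be a proper ancestor of $Y$.

1. If $Y\in A$, then $0<\rho\le\rho^*<1$.
2. If $Y\notin A$, then $\rho=\rho^*=1$. Moreover, for every $P$ of rank less than $d$, the set $\mathcal I$ contains an interval for a.e. $\boldsymbol\xi$.
3. If $G$ is decomposable, then $\rho=\rho^*=\operatorname{dens}(E^*)=n/N$.

In particular, the double-proxy graph has

$$\rho=\rho^*=\frac{k+l-1}{kl}=1-\Big(1-\frac1k\Big)\Big(1-\frac1l\Big).\tag{2}$$

The next theorem does not assume that $P$ is generic. Let $\kappa$ be the Kruskal rank of $P$, the largest integer at most $d$ such that any $\kappa$ columns are independent.

**Theorem 3 (a given matrix).** Fix any $d$ and any stochastic $P$. Under the assumptions of Theorem 2, the following hold for a.e. $\boldsymbol\xi$.

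1. If $G$ is decomposable and $\kappa\ge\rho d+\sqrt{2\rho d\ln N}+\ln N+1$, then $\mathcal I=\{\tau\}$.
2. In the double-proxy graph, $\mathcal I=\{\tau\}$ if $\kappa\ge\rho d+2$. If $\operatorname{rank}P_I<\rho|I|$ for some $I$, then $\mathcal I$ contains an interval.
3. In the double-proxy graph with $\min(k,l)=2$, the set $\mathcal I$ is finite if and only if
$$\operatorname{rank}P_I\ge\rho|I|\quad\text{for all }I\subseteq\{1,\dots,d\}.$$
It equals $\{\tau\}$ if $\operatorname{rank}P_I-1\ge\rho(|I|-1)$ for all nonempty $I$.

We now turn to partial knowledge of $P$.

**Corollary 1 (narrow intervals).** Let $G$ be as in Theorem 2(3), and let $m\ge\rho(d+\Delta)+1$. For a.e. $(P,\boldsymbol\xi)$ there is a constant $C_0$ with the following property. If all members of $\mathscr P$ are entrywise within $\epsilon$ of $P$, then $\mathcal I(\mathscr P)\subseteq[\tau-C_0\epsilon,\tau+C_0\epsilon]$.

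In contrast, if $m<\rho(d-\Delta)$, Theorem 1 shows that the width stays bounded away from zero as $\epsilon\to0$.

**Assumption 2 (covariate).** An observed covariate $C$ with $|C|$ levels is a further parent of every variable in $V$, but not of $W$. It may depend on $U$ arbitrarily.

Each pair $(u,c)$ now has its own parameter $\xi_{u,c}\in\Theta$, with mass $f(u,c)$, and $\tau=\sum_{u,c}\varphi(\xi_{u,c})$. The quantities $n,N,\rho,\rho^*$ still refer to $G$.

**Theorem 4 (an unknown matrix).** Suppose the assumptions of Theorem 2 and Assumption 2 hold, with $Y\in A$, $|C|\ge dm$ and $m\ge\rho(d+\Delta)+2$. For almost all parameters, every $d$-level model with the same observed law has the same $P$, up to relabeling $U$.

Consequently, $\mathcal I(\mathscr P)$ is finite for every $\mathscr P\ni P$, including the set of all stochastic matrices. It equals $\{\tau\}$ if $m\ge\rho^*(d+\Delta)+2$.

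A treatment with many levels can serve as the covariate.

**Corollary 2.** In the double-proxy graph, let $d$ be arbitrary, $m\ge\rho d+3$ and $k_X\ge dm$. For almost all parameters, the effect is point identified without any knowledge of $P$.

## 6 Examples

Table 2 gives critical ratios when all variables in $V$ are binary. The fully confounded rows follow from Theorem 2. The other two are verified in Appendix A.6.

| Graph $G$ | Children of $U$ in $V$ | $n/N$ | $\rho=\rho^*$ |
|---|---|---|---|
| $X\to Y$ (single proxy) | all | $1$ | $1$ |
| $X\to Y\leftarrow Z$ | all | $7/8$ | $1$ |
| $Z\to X\to Y$ (double proxy) | all | $3/4$ | $3/4$ |
| $X\to Z\to Y$ (confounded mediator) | all | $3/4$ | $3/4$ |
| $X\to Y$, with $Z$ isolated | all | $5/8$ | $5/8$ |
| Directed path on $j$ variables, $X$ before $Y$ | all | $2j/2^j$ | $2j/2^j$ |
| $Z\to X\to Y$ (instrument) | $X,Y$ | $5/8$ | $5/7$ |
| $X\to Z\to Y$ (front door) | $X,Y$ | $1/2$ | $0$ |

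*Table 2. Critical ratios.*

For a numerical example in the double-proxy graph, let $W,Z,X$ be binary and let $U,Y$ be ternary. Take

$$f(W{=}1\mid U)=(\tfrac14,\tfrac12,\tfrac34),\qquad f(U,X{=}1)=(0.10,0.15,0.25),\qquad f(U,X{=}0)=(0.25,0.15,0.10).$$

In both arms, let $f(Z{=}1\mid X,U)=(0.2,0.8,0.5)$ and $f(Y{=}y\mid X,u)=0.1+0.7\cdot\mathbf 1\{y=u\}$. Then $f(Y{=}2\mid do(X{=}1))=0.31$. Neither proxy is complete, and Kruskal's condition fails.

PI-SFP restricts $f(U,X{=}0)$ only through nonnegativity and its $W$-margin. It therefore permits adding $c\,(1,-2,1)$ for $-0.1\le c\le0.075$, so its interval contains $[0.205,0.45]$.

In Algorithm 2, the space $L$ is a hyperplane, described by the observable equation

$$\mathbb E[\,8-24W-25Z+60WZ\mid X,Y\,]=0 .$$

With $\pi_u=f(W{=}1\mid u)$, step 2 gives $f(Z{=}1\mid X,u)=(24\pi_u-8)/(60\pi_u-25)$. Step 3 recovers the rest of the law, so $\mathcal I=\{0.31\}$.

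## 7 Further discussions and extensions

### 7.1 Discussion on assumptions

The results are generic. They say nothing at exceptional parameter values, and we do not bound $C_0$, which may be large near such values. The number $d$ is assumed known. An edge $W\to Y$, which bridge-function methods allow, is not covered.

Theorem 4 uses many covariate levels, and near the threshold this cannot be avoided if the whole latent law is to be recovered. Counting parameters gives the necessary condition $|C|(mN-dn)\ge d(m-1)$. For a fixed decomposable graph with $m=\rho d+O(1)$, this forces $|C|$ to be at least of order $d^2$.

### 7.2 Discussion on the ACE

The proof of Theorem 1 uses only that $\varphi$ is polynomial and linear in the mass. It therefore applies to the average causal effect and to any other linear combination of interventional probabilities, each with its own $\rho$.

### 7.3 Discussion on graphical structure

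Two points remain open. We have not shown that $\rho=\rho^*$ for every non-decomposable graph. Also, for a general graph with $d<N^4$, we locate the threshold only within the window $\rho(d\pm n)$.

## 8 Conclusions

Reversibility of $P(W\mid U)$ is the case $\rho=1$ of a general rank threshold. In fully confounded models, it is needed for all large $d$ exactly when the outcome and its descendants are adjacent to every other variable in $V$. Otherwise a generic proxy can lose a fixed fraction of its rank and still identify the effect. With a rich covariate, its transition matrix need not be known either.

## Appendices

We let $\xi$ range over $\mathbb R^n$, and the columns of $P$ over the hyperplane $H=\{p:\sum_w p_w=1\}$. Dimension means semialgebraic dimension [18]. The subspaces below depend rationally on the parameters, so each rank condition holds either almost everywhere or almost nowhere.

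Write $T_\xi=\operatorname{im}dM(\xi)$ and $T_u=T_{\xi_u}$. For a.e. $\xi$, define $\ell_\xi\in T_\xi^*$ by $\ell_\xi\circ dM=d\varphi$. For a subspace $S\subseteq E$, let $h(S)$ be the a.e. value of $\dim(T_\xi\cap S)$. Then $r(F)=n-h(F^\perp)$. Moreover, $F$ controls $\varphi$ exactly when some $\lambda\in E^*$ agrees with $\ell_\xi$ on $T_\xi\cap F^\perp$ for a.e. $\xi$.

### A.1 The proof of Theorem 1

We first reduce identification to linear algebra.

**Lemma 1.** Let $\Phi$ be a polynomial map and $\chi$ a polynomial function on a real affine space. The following hold for a.e. $z$.

(a) If $\Phi(z')=\Phi(z)$, then $\operatorname{im}d\Phi(z')\subseteq\operatorname{im}d\Phi(z)$.

(b) If $d\chi$ vanishes on $\ker d\Phi$ a.e., then $\chi$ takes finitely many values on the fiber through $z$.

(c) Otherwise, $\chi$ maps each neighborhood of $z$ in that fiber onto a neighborhood of $\chi(z)$.

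*Proof.* Let $R$ be the maximal rank of $d\Phi$. The Zariski closure of the image is irreducible of dimension $R$. For a.e. $z$, the rank at $z$ is $R$ and $\Phi(z)$ is a nonsingular point of this closure. The Zariski tangent space there equals $\operatorname{im}d\Phi(z)$ and contains $\operatorname{im}d\Phi(z')$. This proves (a).

By the semialgebraic Sard theorem, the points of rank less than $R$ have an image of dimension less than $R$. So for a.e. $z$, the whole fiber is a manifold with tangent spaces $\ker d\Phi$, and it has finitely many components. In case (b), all $(R+1)$-minors of $d(\Phi,\chi)$ vanish identically, so $\chi$ is constant on each component. In case (c), $d(\Phi,\chi)$ has rank $R+1$ a.e., and the constant rank theorem applies. ∎

A *piece* is a quotient $B=S_1/S_0$ with $S_0\subsetneq S_1\subseteq E$. Let $\bar T_\xi$ be the image of $T_\xi\cap S_1$ in $B$. Its a.e. dimension is $a=h(S_1)-h(S_0)$. Put $b=\dim B$, and call $\mu=a/b$ the *slope*.

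For $S\subseteq B$, let $\bar h(S)$ be the a.e. value of $\dim(\bar T_\xi\cap S)$. The piece is *stable* if $\bar h(S)<\mu\dim S$ whenever $0\ne S\ne B$. A rational family $\bar\ell_\xi\in\bar T_\xi^*$ is *constant* if it is a.e. the restriction of one element of $B^*$. Define

$$J:\bigoplus_{u=1}^d\bar T_u\to\mathbb R^m\otimes B,\qquad J(t)=\sum_u p_u\otimes t_u .$$

**Lemma 2.** For a stable piece and a.e. $(P,\boldsymbol\xi)$, the following hold.

(a) If $m\ge\mu(d+\Delta)$, then $J$ is injective.

(b) If $m<\mu(d-\Delta)$, then $J$ is surjective. Moreover, for any given nonconstant family $\bar\ell$, the functional $\sum_u\bar\ell_{\xi_u}(t_u)$ is not identically zero on $\ker J$.

*Proof.* We may assume $a>0$. Rescaling columns does not affect the rank of $J$, so for rank statements $p_u$ may range over either $\mathbb R^m$ or $H$.

Given $\ell_u\in\bar T_u^*$, the functional $\sum_u\ell_u$ vanishes on $\ker J$ exactly when some linear map $\Lambda:\mathbb R^m\to B^*$ satisfies

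$$\Lambda(p_u)|_{\bar T_u}=\ell_u\quad\text{for all }u.\tag{A.1}$$

Also, $J$ is surjective exactly when (A.1) with all $\ell_u=0$ forces $\Lambda=0$.

**Case 1: $d\ge N^4$.** Put $g=\lfloor b^2/4\rfloor$. Every Grassmannian of $B$ has dimension at most $g$, and $d\ge b^2(g+1)$.

For a.e. $\boldsymbol\xi$, *every* subspace $S$ satisfies $\dim(\bar T_u\cap S)=\bar h(S)$ for all but at most $g$ indices $u$. Indeed, for fixed $S$ the exceptional $\xi$ form a set of dimension at most $n-1$. The tuples $(S,\xi_1,\dots,\xi_{g+1})$ with every $\xi_i$ exceptional therefore form a semialgebraic set of dimension at most

$$g+(g+1)(n-1)<(g+1)n.$$

Its projection to $(\xi_1,\dots,\xi_{g+1})$ is null. Fix $\boldsymbol\xi$ with this property. By stability and integrality,

$$\bar h(S)\le\mu\dim S-1/b\qquad(0\ne S\ne B).\tag{A.2}$$

For (a), consider the tuples $t$ whose entries span a space of dimension $\sigma\ge1$. If $\sigma=b$, they form a set of dimension at most $da\le mb$. If $\sigma<b$, then by (A.2) they form a set of dimension at most

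$$g+d(\mu\sigma-1/b)+g\sigma\le d\mu\sigma\le m\sigma .$$

For each such $t$, the equation $J(t)=0$ imposes $m\sigma$ independent linear conditions on $P\in\mathbb R^{m\times d}$. So the pairs $(P,t)$ with $t\ne0$ and $J(t)=0$ form a set of dimension at most $md$. Its nonempty fibers over $P$ have positive dimension, because $t$ can be scaled. Its projection to the space of matrices is therefore null.

For (b), fix the $\ell_u$. We claim that for a.e. $P\in H^d$, every solution of (A.1) is constant on $H$. Suppose the affine space $\Lambda(H)$ has dimension $\sigma\ge1$. Let $S\subset B$ be the annihilator of its direction, so $\dim S=b-\sigma$. For this $\Lambda$, the admissible $p_u$ form either the empty set or an affine subspace of $H$ of codimension $a-\dim(\bar T_u\cap S)$.

If $\sigma=b$, the total codimension is $da>mb$, while $\Lambda$ has $mb$ parameters. If $\sigma<b$, stability gives $a\le b-1$, and hence $\mu\sigma+1/b\le\sigma$. By (A.2), the total codimension is at least

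$$(d-g)(\mu\sigma+1/b)\ge d\mu\sigma+d/b-g\sigma>m\sigma+b+g .$$

Such maps $\Lambda$ have at most $g+\sigma(m-1)+b$ parameters: the direction of $\Lambda(H)$, the linear part, and one value. In both cases the admissible $P$ form a null set. This proves the claim.

The spaces $\bar T_u$ span $B$, since a proper span $S$ would have $\bar h(S)=a$, contradicting stability. Taking $\ell_u=0$ in the claim now gives surjectivity.

Finally, let $\bar\ell$ be nonconstant. Each fixed $\lambda\in B^*$ fails to restrict to $\bar\ell_\xi$ for a.e. $\xi$. So the affine spaces $\{\lambda:\lambda|_{\bar T_u}=\bar\ell_{\xi_u}\text{ for }u\le j\}$ a.e. lose dimension at each step until they are empty. Since $d>b$, no solution of (A.1) is constant on $H$. By the claim, there is no solution at all.

**Case 2: $\Delta=n$.** We use the exchange argument of [10, Lemma 3.2]. Let $z_u=(p_u,\xi_u)$, $u\ge0$, be independent standard Gaussian vectors in $\mathbb R^m\times\mathbb R^n$. Put $L_u=p_u\otimes\bar T_u$ and $\Sigma_j=L_1+\dots+L_j$. The almost sure value $\delta_j$ of $\dim(L_0\cap\Sigma_j)$ is nondecreasing and lies in $[0,a]$. So for each $j_0\ge0$, some $j\in[j_0,j_0+a]$ has $\delta_j=\delta_{j+1}$.

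For this $j$, adding an independent summand to $\Sigma_j$ a.s. leaves $L_0\cap\Sigma_j$ unchanged. By symmetry, so does resampling one summand, and hence so does resampling all of them.

The vectors that lie in $\Sigma_j$ with probability one form a subspace invariant under $GL_m$. This subspace therefore has the form $\mathbb R^m\otimes S$. By the previous paragraph and Fubini's theorem, a.s.

$$L_0\cap\Sigma_j\subseteq\mathbb R^m\otimes S\subseteq\Sigma_j .$$

By symmetry, the images of $L_0,\dots,L_j$ in $\mathbb R^m\otimes(B/S)$ are linearly independent. It follows that $\mathbb R^m\otimes S=\sum_{u=1}^j p_u\otimes(\bar T_u\cap S)$. Comparing dimensions gives

$$(j+1)(a-\bar h(S))\le m(b-\dim S),\qquad m\dim S\le j\,\bar h(S).$$

Since $\bar h(S)\le\mu\dim S$, we conclude that $S\ne B$ implies $(j+1)\mu\le m$, and that $S\ne0$ implies $m\le j\mu$.

For (a), take $j_0=d-1$. Then $j\mu<m$, so $S=0$, and $j+1\ge d$ summands are linearly independent.

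For (b), take $j_0=d-1-a\ge0$. Then $(j+1)\mu>m$, so $S=B$. Thus any $d-1$ summands span $\mathbb R^m\otimes B$.

Now draw the $p_u$ from $H$, and suppose that (A.1) with $\ell_u=\bar\ell_{\xi_u}$ is a.s. solvable. Its solution is determined by any $d-1$ of the $z_u$. It is therefore unchanged by resampling any one of them, so it is nonrandom. Then $\Lambda(p)|_{\bar T_\xi}=\bar\ell_\xi$ for a.e. $(p,\xi)$. Fixing $p$ shows that $\bar\ell$ is constant. ∎

**Flags.** Starting from any subspace $S_0$, construct $S_0\subset S_1\subset\dots\subset E$ as follows. Choose $S_j$ to maximize the slope $\mu_j$ of $S_j/S_{j-1}$, and to have least dimension among the maximizers. Each piece is then stable, and $\mu_j=\operatorname{dens}(S_{j-1}^\perp)$. Also $\mu_j\ge\mu_{j+1}$, since otherwise $S_{j+1}/S_{j-1}$ would have slope greater than $\mu_j$.

**Part 1.** Here $\rho>0$, so the zero space does not control $\varphi$. Take a flag with $S_0=0$, and let $j\ge1$ be the first index for which $S_j^\perp$ does not control $\varphi$. Then $\rho\le\mu_j\le\dots\le\mu_1$, so Lemma 2(b) applies to the first $j$ pieces.

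Choose $\lambda$ that agrees with $\ell_\xi$ on $T_\xi\cap S_{j-1}$. Then $\ell_\xi-\lambda$ induces a family $\bar\ell$ on $S_j/S_{j-1}$. This family is nonconstant, by the choice of $j$. Lemma 2(b) gives $t_u\in T_u\cap S_j$ with

$$\sum_u p_u\otimes t_u\in\mathbb R^m\otimes S_{j-1},\qquad\sum_u(\ell_{\xi_u}-\lambda)(t_u)\ne0 .$$

By surjectivity on the earlier pieces, we can adjust each $t_u$ by an element of $T_u\cap S_{j-1}$ so that the first sum becomes zero. The second sum does not change. The columns of $P$ sum to one, so $\sum_u t_u=0$, and hence $\sum_u\ell_{\xi_u}(t_u)\ne0$. Thus $d\tau$ does not vanish on $\ker d\Phi_P$. Apply Lemma 1(c).

**Part 2.** Put $E_F=E/F^\perp$ and $T^F_u=\operatorname{im}dM_F(\xi_u)\subseteq E_F$. Let $J_F:\bigoplus_uT_u^F\to\mathbb R^m\otimes E_F$ be the map $t\mapsto\sum_up_u\otimes t_u$. Applying Lemma 2(a) to each piece of a flag with $S_0=F^\perp$ gives

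$$m\ge\operatorname{dens}(F)(d+\Delta)\quad\Longrightarrow\quad J_F\text{ is injective a.e.}\tag{A.3}$$

Take a controlling $F$ of density $\rho$. If $t_u\in T_u$ and $\sum_up_u\otimes t_u=0$, then every $t_u$ lies in $F^\perp$. Hence $\sum_u\ell_{\xi_u}(t_u)=\lambda(\sum_ut_u)=0$. Apply Lemma 1(b).

**Part 3.** Let $P/u$ be the matrix formed by the other columns modulo $p_u$. Injectivity of $J_F$ for $P/u$ is equivalent to the following property.

> $(R_u)$ If $e\in E_F$, $t_v\in T_v^F$ and $p_u\otimes e+\sum_{v\ne u}p_v\otimes t_v=0$, then $e=0$ and all $t_v=0$.

**Lemma 3.** Fix $P$, and suppose that every $(R_u)$ holds for a.e. $\boldsymbol\xi$. Then for a.e. $\boldsymbol\xi$, every real $\boldsymbol\xi'$ with $\Phi_P(\boldsymbol\xi')=\Phi_P(\boldsymbol\xi)$ has $M_F(\xi'_u)=M_F(\xi_u)$ for all $u$.

*Proof.* Linearity in the mass gives $M(\xi)\in T_\xi$ for every $\xi$. By Lemma 1(a), we can write $p_u\otimes M_F(\xi_u')=\sum_vp_v\otimes t_v$ with $t_v\in T_v^F$. Then $(R_u)$ gives $M_F(\xi'_u)=t_u\in T^F_u$. So the differences $M_F(\xi'_u)-M_F(\xi_u)$ form an element of $\ker J_F$, which is zero. ∎

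Take a determining $F$ of density $\rho^*$. By (A.3) with $m-1$ rows, the rank condition $(R_u)$ holds for a block-diagonal matrix in which column $u$ has a row to itself. It therefore holds a.e. By Lemma 3, the sum $\sum_u(\varphi-\lambda M)(\xi_u)$ is identified. Since $\sum_u\lambda M(\xi_u)$ is observed, $\tau$ is identified. ∎

### A.2 The proof of Theorem 2

Call $e\in E_F$ a *free direction* if $e\in T^F_\xi$ for a.e. $\xi$. A piece has slope one exactly when $\bar T_\xi=B$ a.e. Hence $\operatorname{dens}(F)<1$ exactly when $F$ has no nonzero free direction.

**Positivity of $\rho$.** Product tables belong to the model and span $E$. So every $F\ne0$ has $r(F)\ge1$, and therefore positive density.

If the zero space controlled $\varphi$, then $\varphi=\lambda M$ by linearity in the mass. Evaluating at product laws shows that $\lambda$ is the indicator of $Y=y$. Then $f(y\mid do(x),u)=f(y\mid u)$ for all mechanisms. This fails when each vertex on a directed path from $X$ to $Y$ nearly copies one bit from its predecessor. Hence $\rho>0$.

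**Part 1.** Let $F$ be the space of functions of the variables in $A$. Since $A$ is closed under taking ancestors and contains $Y$, the space $F$ determines $\varphi$.

Let $v$ be a sink of the graph induced on $A$. It is an endpoint of a missing edge whose other endpoint also lies in $A$. Fix a value of $\mathrm{pa}(v)$. The corresponding slice of $M_F$ is a matrix $\mathbf a\otimes\mathbf b$. Here $\mathbf b$ is the conditional law of $v$, and $\mathbf a$ is indexed by the values of the remaining variables of $A$. The vector $\mathbf a$ has at least two entries and does not depend on $\mathbf b$.

For a.e. $\xi$, the same slice of a free direction has the form $\mathbf a\otimes\mathbf b'+\mathbf a'\otimes\mathbf b$. Varying $\mathbf b$ shows that it lies in $\mathbf a\otimes\mathbb R^{k_v}$. The direction of $\mathbf a$ is nonconstant, as product laws show, so the slice is zero. This holds for every value of $\mathrm{pa}(v)$. Thus $\rho^*\le\operatorname{dens}(F)<1$.

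**Part 2.** Every vertex outside $A$ is adjacent to all other vertices and has no child in $A$. So the conditional law of $V\setminus A$ given $A$ is unrestricted. Choose $y'\ne y$ and let

$$e=\mathbf 1\{X=x\}\,(\mathbf 1\{Y=y\}-\mathbf 1\{Y=y'\}).$$

Since $Y\notin A$, this table has zero margin on $A$. Hence $M(\xi)+\epsilon e\in M(\Theta)$ for every $\xi\in\Theta$ and small $\epsilon$.

At a product law in which all variables other than $X$ are uniform, $\ell_\xi(e)=N/(k_Xk_Yf(x\mid u))$. So $\ell_\xi(e)$ is a nonconstant rational function. If $\operatorname{dens}(F)<1$, then $e\in F^\perp$, so $F$ cannot control $\varphi$. Hence $\rho=1$.

If $P\gamma=0$ with $\gamma\neq0$, the tables $M(\xi_u)+\epsilon\gamma_ue$ give the same data. They change $\tau$ at rate $\sum_u\gamma_u\ell_{\xi_u}(e)$, which is nonzero a.e.

**Part 3.** For decomposable $G$, a positive table factorizes according to $G$ exactly when its logarithm lies in the space $\mathcal L$ spanned by functions of complete vertex sets [17, Chapter 3]. Thus $\dim\mathcal L=n$, and $T_\xi$ is the entrywise product $M(\xi)\circ\mathcal L$ for $\xi\in\Theta$.

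For a cell $c$, let $D_c$ be the set of cells that differ from $c$ on a complete, possibly empty, set of vertices. A basis of $\mathcal L$, indexed by $D_c$, is given by the indicators $\mathbf 1\{V_I=w_I\}$ with $I$ complete and $w_i\ne c_i$ for all $i\in I$.

The table $\epsilon^{\operatorname{dist}(\cdot,c)}$, with Hamming distance, belongs to the model. Multiply each basis indicator by this table, divide by $\epsilon^{|I|}$, and let $\epsilon\to0$. This shows that

$$\text{the coordinate subspace }\mathbb R^{D_c}\text{ is a limit of tangent spaces }T_\xi.\tag{A.4}$$

Each $D_c$ has $n$ cells. By symmetry, each cell lies in $n$ of the $N$ sets $D_c$.

Given $F$, choose a set $Q$ of $\dim F$ cells on which evaluation of $F$ is injective. By (A.4) and semicontinuity of rank, $r(F)\ge|Q\cap D_c|$ for every $c$. Averaging over $c$ gives $r(F)\ge(n/N)\dim F$.

So every nonzero $F$ has density at least $n/N$. Since $r(E^*)=n$, the same inequality gives $\operatorname{dens}(E^*)=n/N$. The zero space does not control $\varphi$, and the claim follows. ∎

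### A.3 The proof of Theorem 3

Take $F=E^*$, and write $J$ for $J_F$. By Lemmas 1 and 3, the set $\mathcal I$ is finite if $J$ is a.e. injective for $P$. It is a point if $J$ is a.e. injective for every $P/u$. Note that $P/u$ has Kruskal rank at least $\kappa-1$.

Specializing to coordinate tangent spaces follows the rook-placement method of [14]. The use of matroid partition parallels body-bar rigidity [16].

**Part 1.** Choose cells $c_1,\dots,c_d$ independently and uniformly. The number of sets $D_{c_u}$ that contain a given cell is binomial with mean $\rho d$. By Bernstein's inequality, it reaches $\rho d+\sqrt{2\rho d\ln N}+\ln N$ with probability less than $1/N$. So some choice covers every cell at most $\kappa-1$ times.

Replace each $T_v$ by $\mathbb R^{D_{c_v}}$. The map $J$ for $P/u$ then splits over the cells and is injective on each. By (A.4), it is injective at some $\boldsymbol\xi$, and hence a.e.

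**A sufficient condition in the double-proxy graph.** We use two theorems of Edmonds [15].

- A matroid splits into $j$ independent sets exactly when $|I|\le j\operatorname{rank}(I)$ for all $I$.
- Let $\eta$ be a nonnegative integer-valued submodular function with $\eta(\emptyset)=0$. The sets $D$ with $|I\cap D|\le\eta(I)$ for all $I$ are the independent sets of a matroid, whose rank function is $\min_I(\eta(I)+|D\setminus I|)$.

In each treatment arm, the table of level $u$ is an arbitrary positive rank-one matrix $\mathbf a_u\otimes\mathbf b_u$. Its tangent space is $\mathbf a_u\otimes\mathbb R^l+\mathbb R^k\otimes\mathbf b_u$. The map $J$ splits over the arms, and its injectivity is symmetric in $k$ and $l$.

We claim that $J$ is a.e. injective if the columns can be partitioned into sets $U_1,\dots,U_k$ with

$$|I|+(l-1)|I\cap U_i|\le l\operatorname{rank}P_I\quad\text{for all }I\text{ and }i.\tag{A.5}$$

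Let $\mathbf a_u$ be the $i$-th unit vector for $u\in U_i$. Then $J$ splits over the values $i$ of $Z$. Its $i$-th part is injective when the spaces $p_u\otimes\mathbb R^l$ for $u\in U_i$ and the vectors $p_u\otimes\mathbf b_u$ for $u\notin U_i$ are independent.

Take $l$ copies of each column in $U_i$ and one copy of every other column. By (A.5), this multiset splits into $l$ independent classes. Each class contains exactly one copy of each column in $U_i$. For $u\notin U_i$ in class $j$, let $\mathbf b_u$ be the $j$-th unit vector. This gives the required independence. It therefore holds for a.e. $(\mathbf b_u)$, simultaneously for all $i$, and the claim follows.

**Part 2.** Suppose $\kappa\ge\rho d+2$, and partition the columns of $P/u$ evenly. Condition (A.5) is trivial for independent $I$. For dependent $I$, its left side is at most

$$d+(l-1)(d/k+1)\le l(\rho d+1)\le l(\kappa-1).$$

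So (A.5) holds for $P/u$, and $\mathcal I=\{\tau\}$.

Now suppose $\operatorname{rank}P_I<\rho|I|$. By counting dimensions, $J$ has a nonzero kernel in every arm. Fix an arm $x'\ne x$, a point of maximal rank, and a kernel vector with some $t_w\ne0$.

Acting on all levels by the same element of $GL_k\times GL_l$ preserves the rank. It can also make the sum of the entries of $t_w$ nonzero. So for almost all parameters of arm $x'$, some kernel vector changes the masses $f(u)$ at rates $\omega_u$ that are not all zero.

This vector changes $\tau$ at rate $\sum_u\omega_uf(y\mid x,u)$. The probabilities $f(y\mid x,u)$ do not enter arm $x'$, so this rate is nonzero a.e. Apply Lemma 1(c).

**Part 3.** Necessity is contained in part 2. For sufficiency, take $l=2$ by symmetry, and put $\eta(I)=2\operatorname{rank}P_I-|I|$. This function is submodular, and the hypothesis says that $k\eta(I)\ge|I|$. Hence $k(\eta(I)+|D\setminus I|)\ge|D|$ for all $I$ and $D$.

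By Edmonds' theorems, the columns split into $k$ sets $U_i$ with $|I\cap U_i|\le\eta(I)$ for all $I$. This is (A.5).

Finally, $\operatorname{rank}(P/u)_I=\operatorname{rank}P_{I\cup\{u\}}-1$. So the stronger hypothesis lets us apply the same argument to every $P/u$. ∎

### A.4 The proof of Theorem 4 and the corollaries

Take a controlling $F$ of density $\rho$. By Theorem 2, $F$ is nonzero and has no nonzero free direction. Put $\Psi_u=(M_F(\xi_{u,c}))_c$. The data determine $\sum_up_u\otimes\Psi_u$.

Let $\tilde P$ be obtained from $P$ by merging its last two rows. Since $m-2\ge\rho(d+\Delta)$, every $(R_u)$ holds a.e. for $\tilde P$.

**Step 1: finitely many candidates.** Fix such a $\tilde P$. For the parameters $\boldsymbol\xi$ of one covariate level, let $K(\boldsymbol\xi)$ be the space of tuples $(q_u)$ of zero-sum vectors in $\mathbb R^{m-1}$ with

$$\sum_uq_u\otimes M_F(\xi_u)\in\operatorname{im}J_F .$$

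We show that a fixed $q$ that lies in $K(\boldsymbol\xi)$ for a.e. $\boldsymbol\xi$ is zero. Changing the masses rescales the summands separately and leaves $\operatorname{im}J_F$ unchanged. So for each $u$,

$$q_u\otimes M_F(\xi_u)=\sum_v\tilde p_v\otimes t_v,\qquad t_v\in T_v^F .$$

Resample $\xi_v$ for one $v\ne u$. The left side does not change, so by $(R_v)$ neither does $t_v$. Thus $t_v$ is a free direction, and $t_v=0$. Since $M_F(\xi_u)\neq0$ a.e., the vector $q_u$ is proportional to $\tilde p_u$. It sums to zero, so it is zero.

Consequently, each new covariate level a.e. lowers the dimension of the intersection of the spaces $K$, until this intersection is zero. The initial dimension is $d(m-2)<|C|$.

So every kernel vector of the differential of $(\tilde P,\boldsymbol\xi)\mapsto\sum_u\tilde p_u\otimes\Psi_u$ has zero component along $\tilde P$. By injectivity of $J_F$, it also annihilates each $d\Psi_u$. By Lemma 1(b), only finitely many tuples $(\Psi'_u)$ occur in the fiber.

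**Step 2: the span is identified.** As in algebraic compressed sensing [13], we use one more generic measurement. The finite list from Step 1 depends only on $(\tilde P,\boldsymbol\xi)$. Given these, the last row of $P$ ranges over an open box.

Any competing model gives a tuple in the list with $\sum_uP_{mu}\Psi_u\in\operatorname{span}(\Psi'_v)$. For a.e. last row, this forces $\operatorname{span}(\Psi_u)\subseteq\operatorname{span}(\Psi'_v)$. The $\Psi_u$ are independent for almost all masses, because $|C|\ge d$. Therefore $\Psi'_v=\sum_u\gamma_{vu}\Psi_u$ for an invertible matrix $(\gamma_{vu})$.

**Step 3: the columns are identified.** Let $\mathcal X$ be the Zariski closure of $M_F(\mathbb R^n)$. It is a nonzero cone. It is not a linear space, since there is no nonzero free direction.

Fix $\gamma\in\mathbb R^d$ with at least two nonzero entries. The condition $\sum_u\gamma_uM_F(\xi_u)\in\mathcal X$ defines a proper algebraic subset of $\mathbb R^{nd}$. Otherwise, suitable choices of the masses would give $\mathcal X+\mathcal X\subseteq\mathcal X$.

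The parameters for which some such $\gamma$ satisfies this condition at every covariate level thus form a set of dimension at most

$$d+|C|(nd-1)<|C|nd.$$

So, a.e., each row of $(\gamma_{vu})$ has exactly one nonzero entry. After relabeling, $\Psi'_u=\gamma_u\Psi_u$. Independence gives $\gamma_up'_u=p_u$, and column sums give $\gamma_u=1$.

Thus $P'=P$ and $\Psi'_u=\Psi_u$. The claims about $\mathcal I(\mathscr P)$ follow by applying Theorem 1 at each covariate level. ∎

**Proof of Corollary 2.** Apply Steps 1–3 with $C=X$, the edgeless graph on $\{Z,Y\}$, and $F=E^*$. By A.2, the density of $F$ is the value in (2), which is less than one.

The steps use the lower bound on $m$ only through $(R_u)$ for a generic matrix with $m-1$ rows. This property is trivial if $m-1\ge d$. Otherwise $\kappa=m-1\ge\rho d+2$, and it was proved in A.3. The steps then identify every table $f(Z,Y,x',u)$, and hence the effect. ∎

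**Proof of Corollary 1.** All competing $\boldsymbol\xi'$ lie in the compact set of points of $\overline\Theta^d$ with total mass one. They satisfy

$$\|\Phi_P(\boldsymbol\xi')-\Phi_P(\boldsymbol\xi)\|=\|\Phi_P(\boldsymbol\xi')-\Phi_{P'}(\boldsymbol\xi')\|=O(\epsilon).$$

By Lemma 3 with $F=E^*$, the point $\boldsymbol\xi$ is the only point of this compact set in its fiber. Also, $d\Phi_P(\boldsymbol\xi)$ is injective. Together, these facts bound $\|\boldsymbol\xi'-\boldsymbol\xi\|$ by a constant times $\|\Phi_P(\boldsymbol\xi')-\Phi_P(\boldsymbol\xi)\|$ on the whole compact set. Finally, $\tau$ is Lipschitz there. ∎

### A.5 The proof of Propositions 1 and 2

**Proposition 1.** The function $\psi(F)=r(F)-\alpha\dim F$ is submodular. Its minimizers are therefore closed under sums, and there is a largest one, $F_\alpha$.

We have $\operatorname{dens}(F)\le\alpha$ exactly when $\psi(F)\le\psi(F')$ for all $F'\subseteq F$. This holds for $F_\alpha$. If it holds for $F$, then

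$$\psi(F+F_\alpha)\le\psi(F)+\psi(F_\alpha)-\psi(F\cap F_\alpha)\le\psi(F_\alpha),$$

so $F\subseteq F_\alpha$. Control passes to larger spaces, which proves the formula for $\rho$.

In a fully confounded model, permuting the values of each variable preserves $r$, and hence preserves $F_\alpha$. Under this group, $E^*$ is the direct sum of the pairwise nonisomorphic irreducible spaces $\mathcal H_I$. So $F_\alpha$ is a sum of some of them. ∎

**Proposition 2.** Put $\mathbf a_v=f(Z\mid x',v)$. By Edmonds' partition theorem, the columns of $P/u$ split into $k$ independent sets. Assigning unit vectors to these sets shows that, for a.e. $(\mathbf a_v)$, the vectors $p_v\otimes\mathbf a_v$ with $v\ne u$ are independent modulo $p_u\otimes\mathbb R^k$.

So all $d$ vectors are independent, and their span meets each $p_u\otimes\mathbb R^k$ in a line. This span equals $L$, because the outcome laws are independent.

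In any competing model, the $d$ vectors $p_u\otimes\mathbf a'_u$ span a space containing $L$, so they span $L$. Hence $\mathbf a_u'=\mathbf a_u$, and the expansion in step 3 is unique. ∎

### A.6 The last two rows of Table 2

**Front door.** The mechanism $f(z\mid x)$ is fixed, and

$$\varphi=\sum_{z,x'}\frac{f(z\mid x)}{f(z\mid x')}\,M(x',z,y).$$

This is linear in $M$, so $\rho^*=0$.

**Instrument.** The fixed law of $Z$ confines the model to a hyperplane, with normal $\lambda_0\in E^*=\mathbb R^4\oplus\mathbb R^4$. The two summands correspond to the treatment arms, and $\lambda_0$ lies in neither.

Generically $T_\xi^\perp=\langle\lambda_0,\nu_0,\nu_1\rangle$, where $\nu_x$ is the normal to the rank-one quadric in arm $x$. The directions of $\nu_0$ and $\nu_1$ vary independently. Each has two parameters and spans its copy of $\mathbb R^4$.

Let $F\ni\lambda_0$ have dimension $j+1$, and let $i$ be the a.e. dimension of $F\cap\langle\nu_0,\nu_1\rangle$. Then $r(F)=j-i$.

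- If $i=2$, then $j=7$.
- If $i=1$, then $F$ contains either one copy of $\mathbb R^4$ together with $\lambda_0$, or a four-parameter family of lines. So $j\ge4$.

In all cases $r(F)\ge5j/7$.

Adding $\lambda_0$ to a space does not change $r$. It follows that $\operatorname{dens}(E^*)=5/7$, and that every $F$ with $r(F)>0$ has density at least $5/7$.

A space with $r(F)=0$ controls $\varphi$ only if $\varphi=\lambda M$ as polynomials. This is false: when $f(x\mid z,u)=0$ for both values of $z$, the table $M$ does not depend on $f(y\mid x,u)$, while $\varphi$ does. Hence $\rho=\rho^*=5/7$. ∎
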